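# Assumption-Free Cross-Validated Prediction via Reshuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the worst-case coverage and the black-box cost of predictive inference by cross-validation. The known guarantee for $K$-fold CV+ on $n$ points falls short of $1-2\alpha$ by a term that reaches order $n^{-1/2}$. The jackknife+ avoids this loss, but takes order $n^2$ updates for an order-dependent learner such as SGD. We treat the held-out models as personalized models and train them jointly along a binary tree, with a fresh permutation in each epoch. We prove coverage at least $1-2\alpha$ for every incremental learner and every partition into folds, without any stability assumption. In particular, ordinary CV+ and cross-conformal prediction need no correction term for any $K$. The number of updates is at most $n\lceil\log_2K\rceil$ and is exactly the minimum possible. We also show that our coverage bound is attained, that it fails without reshuffling, and that it extends to known distribution shift.

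## 1 Introduction

Cross-validation lets every observation serve both to train a predictor and to calibrate its uncertainty. Cross-conformal prediction [2], CV+ and the jackknife+ [3] use it to build prediction sets from an arbitrary learning algorithm. Such a wrapper should i) keep its finite-sample guarantee however the learner behaves (*validity*), and ii) cost little more than training one model (*scalability*). Existing guarantees trade one requirement against the other.

Regarding validity, Barber, Candès, Ramdas and Tibshirani [3] proved that the jackknife+ covers with probability at least $1-2\alpha$, and that the factor 2 is necessary. For $K<n$ folds, two arguments are available. Averaging the p-values of the folds [4] loses a term of order $K/n$. Embedding the residuals in a tournament [3] loses a term of order $1/K$. Together they give $1-2\alpha-\sqrt{2/n}$. This loss persists in later treatments [5, 6], and to our knowledge it has been open whether it is real. It matters for small samples: with 100 points and ten folds, it turns a 90% guarantee into one below 82%.

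Regarding scalability, several methods avoid the $n$ fits of the jackknife+. They use influence functions [7, 8], private training followed by linearization [9], or explicit stability corrections [10], and their guarantees require regularity or stability of the learner. The jackknife+-after-bootstrap [11] is assumption-free, but applies to ensembles of models fitted on resamples. Order-dependent algorithms are allowed in [12], still with $n$ fits. TreeCV [13] shares training among the folds of an incremental learner at logarithmic overhead, but it was analyzed as a risk estimate under a stability condition. This raises the question: *"Does cross-validation retain the full $1-2\alpha$ guarantee for every learner and every number of folds, and how little training suffices to obtain it?"*

We answer both parts, with a training scheme that resembles the personalized empirical risk minimization (PERM) of Deng, Kamani, Mahdavinia and Mahdavi [1]. In PERM, each client has its own model and its own weights on the data of all clients. The models are trained together by passing them among the clients, along a permutation that is redrawn in every epoch. Held-out models are personalized models with 0–1 weights. We spread these weights over logarithmically many epochs, each of which costs at most one pass through the data. With balanced folds, the resulting computation is the randomized variant of TreeCV used in the experiments of [13], so we claim no novelty for the recursion. Our contribution is to prove that reshuffling makes it valid, and that nothing cheaper is possible. The proof replaces the tournament by a martingale indexed by a binary tree. Applied to learners that ignore order, it also removes the loss for ordinary CV+.

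## 2 Cross-Validation as Personalized Learning

Let $Z_i=(X_i,Y_i)$, $i\in[n]$, be the training data, and let $Z_{n+1}$ be the test point. We think of $Z_i$ as held by client $i$. The clients are partitioned into $K\ge2$ nonempty folds $I_1,\dots,I_K$ of sizes $n_1,\dots,n_K$, independently of the data. Write $k(i)$ for the fold of client $i$. Throughout, $\alpha\in(0,1)$ and $q=\lfloor\alpha(n+1)\rfloor$.

Let $s_k$ be a real-valued score fitted without fold $k$. The cross-conformal prediction set is $\{y:\widehat P(x,y)>\alpha\}$, where

$$
\widehat P(z)=\frac{1+\sum_{i=1}^n\mathbf 1\{s_{k(i)}(Z_i)\ge s_{k(i)}(z)\}}{n+1}.\tag{CC}
$$

In regression, take $s_k(x,y)=|y-\mu_k(x)|$ for a fitted predictor $\mu_k$, and let $e_i=s_{k(i)}(Z_i)$. The CV+ interval is

$$
\Big[\,q\text{-th smallest of }\mu_{k(i)}(x)-e_i,\quad q\text{-th largest of }\mu_{k(i)}(x)+e_i\,\Big],\tag{CV+}
$$

or the whole line if $q=0$. The jackknife+ is the case $K=n$.

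If $\widehat P(x,y)>\alpha$, then $y$ lies in at least $q$ of the intervals $\mu_{k(i)}(x)\pm e_i$, and hence in (CV+). It therefore suffices to bound the miscoverage of (CC). For exchangeable data, equal folds and an algorithm that is symmetric in its training points, [3, Theorem 4] bounds the miscoverage of (CV+) by

$$
2\alpha+\min\left\{\frac{2(1-1/K)}{n/K+1},\ \frac{1-K/n}{K+1}\right\}.\tag{COV}
$$

We allow a larger class of algorithms.

**Definition 1 (Incremental learner).** An incremental learner consists of an initial state $\theta_0$, a map $\theta\leftarrow\texttt{Update}(\theta,z)$, and a map from states to scores, which may depend on the fold. These maps are measurable, and may depend on a random seed that is independent of the data and of the training schedule. The learner receives data values, not client indices. One call to $\texttt{Update}$ is one *update*.

SGD and Adam on any network are examples. The state may store past points, so an update may also replay them. Any batch algorithm is an incremental learner that stores its input and fits at the end.

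In the language of [1], fold $k$ has the personalized objective

$$
\sum_{j=1}^n a_k(j)\,\ell(\theta;Z_j),\qquad a_k(j)=\mathbf 1\{j\notin I_k\}.\tag{PERM}
$$

For a general incremental learner, this means that model $k$ visits exactly the clients of weight one.

Two issues arise. First, separate training takes $n(K-1)$ updates. For $K=n$, following one random order and skipping the held-out point still takes about $n^2/2$, even if common prefixes are shared. Second, sharing more work forces the visiting order to depend on the held-out point. This breaks the symmetry on which the tournament argument relies. The next section resolves both issues.

## 3 CV+ at Scale via Reshuffling

We first show that two natural schedules based on one permutation are invalid. We then give the reshuffled algorithm and its guarantees, and finally allow the test distribution to differ from the training distribution.

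### 3.1 Warmup: a single shared permutation

Let $K=n$, and arrange the clients by one uniformly random permutation $\sigma$.

**Cyclic schedule.** In the spirit of the interleaving in [1], the model of client $\sigma(i)$ visits $\sigma(i+1),\dots,\sigma(i+n-1)$, with indices modulo $n$.

**Halving schedule.** Split the list into two contiguous halves and make two copies of the model. Each copy visits one half in the stored order, and then recurses on the other half. This is TreeCV with a fixed data order [13].

In both schedules, each individual model sees the other clients in uniformly random order. This is not enough.

**Theorem 1.** *Let $\alpha\ge1/(n+1)$. For each schedule, there are i.i.d. data and a deterministic incremental learner, the same for all folds, for which (CV+) misses $Y_{n+1}$ with probability at least*

*(a) $1/4$, for the cyclic schedule with odd $n\ge3$;*

*(b) $1/\big(8\lceil\log_2(8/\alpha)\rceil\big)$, for the halving schedule with $n\ge4$ a power of two.*

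Thus neither schedule admits a miscoverage bound $C\alpha^c$ for any constants $C,c>0$. The shared order lets all models compute a common checksum, and so err together. This suggests drawing a new permutation in every epoch.

### 3.2 A reshuffled algorithm

Place the folds at the leaves of a binary tree in which every internal node has two children. Identify nodes with binary strings, so that fold $k$ has a codeword $c_k$ and the root is $\varnothing$. For a non-root node $v$, write $v^-$ for its parent and $\bar v$ for its sibling. Let $J_v$ be the set of clients in the folds at or below $v$.

In epoch $r$, model $k$ uses the mixing weights

$$
a_k^r(j)=\mathbf 1\{c_k\text{ and }c_{k(j)}\text{ first differ at position }r\}.
$$

These sum over $r$ to the weights in (PERM). Models whose codewords agree in the first $r$ positions are identical after epoch $r$, so they are computed once. Each client performs at most one update per epoch.

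> **Algorithm 1: Reshuffled CV+**
>
> **Input:** Folds with codewords $c_1,\dots,c_K$, and an incremental learner. Set $\theta_\varnothing=\theta_0$.
>
> **For epoch** $r=1,\dots,\max_k|c_k|$:
>
> 1. Draw a fresh uniform permutation $\sigma_r$ of $[n]$.
> 2. In parallel for every node $v$ of depth $r$, set $\theta_v\leftarrow\theta_{v^-}$. Then, for $j\in J_{\bar v}$ in the order of $\sigma_r$, set $\theta_v\leftarrow\texttt{Update}(\theta_v,Z_j)$.
>
> **Output:** (CC) or (CV+), where $s_k$ is the score of $\theta_{c_k}$.

For i.i.d. data, model $k$ has exactly the law of the learner run on $n-n_k$ fresh points. Sharing therefore does not change the quality of any single model.

**Assumption 1 (Exchangeability).** The points $Z_1,\dots,Z_{n+1}$ are exchangeable.

**Theorem 2.** *Under Assumption 1, for every incremental learner, partition and binary tree, Algorithm 1 satisfies*

$$
\Pr\big(\widehat P(Z_{n+1})\le\alpha\big)\ \le\ \frac{2\lfloor\alpha(n+1)\rfloor}{n+2}\ <\ 2\alpha .
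$$

The proof follows the conditional probability of miscoverage down every branch of the tree. Each split costs the squared martingale increments at its two children. Reshuffling makes all increments orthogonal except those of siblings, so their total is at most twice a variance. The added 1 in the numerator of (CC) pays for this total.

If the learner ignores order, the tree and the permutations do not affect the output. They are then only a device for the analysis, which gives the following.

**Corollary 1.** *Under Assumption 1, ordinary $K$-fold CV+ and cross-conformal prediction with a symmetric algorithm cover with probability at least $1-2q/(n+2)>1-2\alpha$. This holds for every $K\ge2$ and for arbitrary fold sizes.*

The corollary includes algorithms that are symmetric only in distribution and are run with independent seeds. An example is multi-epoch SGD trained from scratch on independently shuffled data for each fold. So the second term of (COV) can be deleted. The bound that replaces it is attained.

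**Proposition 1.** *Let $n\equiv2\pmod4$, and let $q\le n/2+1$ be even. With two equal folds, there are exchangeable data and a deterministic symmetric algorithm for which $\Pr(\widehat P(Z_{n+1})\le\alpha)=2q/(n+2)$.*

In a tournament on $n+1$ players, at most $2q-1$ players lose fewer than $q\ge1$ games. This gives the bound $(2q-1)/(n+1)$, which Proposition 1 exceeds when $2\le q\le n/2$. Hence Theorem 2 cannot be proved by embedding the comparisons in such a tournament.

We next consider cost. A *black-box schedule* may initialize states, copy them and call $\texttt{Update}$, with arbitrary adaptivity and randomness. For each $k$, it must produce a state whose history contains every client outside $I_k$ and no client inside it.

**Theorem 3.** *Every execution of a black-box schedule makes at least*

$$
C^\star=\min\Big\{\sum_kn_kd_k\ :\ d_k\in\mathbb N,\ \sum_k2^{-d_k}\le1\Big\}
$$

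*updates. Algorithm 1 with a Huffman code for $(n_1,\dots,n_K)$ makes exactly $C^\star\le n\lceil\log_2K\rceil$. For the jackknife+,*

$$
C^\star=n\lceil\log_2n\rceil+n-2^{\lceil\log_2n\rceil}.
$$

The lower bound applies even to schedules with no coverage guarantee. Validity therefore costs no additional update.

### 3.3 Extension to heterogeneous test distributions

In personalized learning, the target distribution of a user may differ from the pooled training distribution. Suppose the training points are i.i.d. from $\mathcal D$, and the test point is drawn independently from $\mathcal D'$. Suppose also that $w=d\mathcal D'/d\mathcal D$ is known up to a constant factor. Following weighted conformal prediction [14], define

$$
\widehat P_w(z)=\frac{w(z)+\sum_{i=1}^nw(Z_i)\mathbf 1\{s_{k(i)}(Z_i)\ge s_{k(i)}(z)\}}{w(z)+\sum_{i=1}^nw(Z_i)}.
$$

**Theorem 4.** *Suppose the law of $(Z_1,\dots,Z_{n+1})$ has density $w(z_{n+1})$ with respect to an exchangeable law, as it does in the setting above. Then Algorithm 1 satisfies $\Pr(\widehat P_w(Z_{n+1})\le\alpha)\le2\alpha$.*

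Training does not depend on $w$, so the same $K$ models serve every target distribution. This guarantee was known for symmetric algorithms with $K=n$ [8]. The weighted CV+ guarantee of [15] has an additional fold-dependent term.

## 4 Numerical Comparison

The table evaluates the bounds for equal folds at $\alpha=0.05$. The entries come from the formulas above, not from simulations, and coverage is rounded down.

| $n$ | $K$ | Coverage from (COV) | Coverage from Theorem 2 | Updates, separate training | Updates, Algorithm 1 |
|---|---|---|---|---|---|
| 100 | 5 | 0.823 | 0.901 | 400 | 240 |
| 100 | 10 | 0.818 | 0.901 | 900 | 340 |
| 1,000 | 20 | 0.862 | 0.900 | 19,000 | 4,400 |
| $10^6$ | $10^6$ | 0.900 | 0.900 | about $10^{12}$ | 19,951,424 |

## 5 Discussion & Conclusion

Cross-validated prediction has coverage at least $1-2\alpha$ for every partition into folds. For order-dependent learners, a tree schedule with a fresh permutation per epoch achieves this guarantee with the least possible number of updates.

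Some limitations remain. Coverage is marginal over the training data and the permutations, and prediction still evaluates $K$ models. The saving in training applies to learners that absorb points incrementally. Conventional multi-epoch training is covered by Corollary 1, but is not accelerated. Finally, Theorem 3 does not exclude shortcuts that use the internals of a learner, such as the closed forms for ridge regression.

## A Proof for the Single-Permutation Schedules

This section proves Theorem 1. Let the $X_j$ be i.i.d. uniform on $[0,1]$, and let every $Y_j=0$. We may take $\sigma$ to be the identity, and we ignore ties, which have probability zero. Write $t=X_{n+1}$.

Our predictors are nonnegative, so $e_i=\mu_i(X_i)$. The interval misses zero whenever fewer than $q$ indices satisfy $\mu_i(t)\le\mu_i(X_i)$.

Define the sign of a sequence as $(-1)^{\text{number of inversions}}$, and set

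$$
\chi_i(x)=(-1)^{|\{j\in[n]\setminus\{i\}:X_j>x\}|},\qquad \tau=(-1)^{|\{j\in[n]:X_j>t\}|}.
$$

We use two facts.

- **(F1)** We have $\tau\chi_i(t)=\operatorname{sign}(t-X_i)$.
- **(F2)** Insert $x$ in a fixed slot of any fixed ordering of the points seen by model $i$. The resulting sign is $\chi_i(x)$ times a factor that does not depend on $x$.

The first is immediate. For the second, the number of inversions involving $x$ equals, modulo 2, the number of larger entries plus the number of entries after the slot.

For each schedule we construct a checksum $\kappa_i(x)$, computed by one fixed rule from $x$ and the sequence seen by model $i$. Its value $\kappa=\kappa_i(X_i)$ will not depend on $i$. For constants $(\kappa_0,\tau_0)$ chosen below, the learner stores its input and predicts

$$
\mu_i(x)=\begin{cases}1+\tau_0\chi_i(x)\,x,&\kappa_i(x)=\kappa_0,\\3,&\text{otherwise.}\end{cases}
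$$

Call $i$ *good* if $\kappa_i(t)=\kappa_i(X_i)$ implies $\chi_i(t)=\chi_i(X_i)$. On the event $(\kappa,\tau)=(\kappa_0,\tau_0)$, every good $i$ has $\mu_i(t)>\mu_i(X_i)$. Indeed, either $\mu_i(t)=3>2\ge\mu_i(X_i)$, or the difference equals $|t-X_i|$ by (F1).

**Part (a).** Let $\kappa_i(x)$ be the sign of the received sequence with $x$ appended. Rotations of a sequence of odd length are even permutations, so $\kappa_i(X_i)$ does not depend on $i$. Every $i$ is good by (F2). Choose $(\kappa_0,\tau_0)$ to be the most likely of the four values of $(\kappa,\tau)$. Since $q\ge1$, the miscoverage is at least $1/4$.

**Part (b).** Model $i$ receives all other pairs $(X_{2j-1},X_{2j})$ as consecutive pairs, and finally the partner $X_i'$ of $X_i$. Append $x$ to complete the last pair.

Let $\phi(x,x')$ be the position of the first binary digit where $x$ and $x'$ differ, a device borrowed from [16]. Put $M=\lceil\log_2(8/\alpha)\rceil$. The checksum $\kappa_i(x)$ has two components:

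1. the sign of the sequence after sorting within each pair;
2. the sum of $\phi$ over all pairs, modulo $M$.

Neither component depends on the order of the pairs, so $\kappa_i(X_i)$ does not depend on $i$.

Suppose that $\phi(X_i',X_i)$ and $\phi(X_i',t)$ are both at most $M$. If the checksums of $X_i$ and $t$ agree, these two positions are equal. Then $X_i$ and $t$ lie on the same side of $X_i'$ and occupy the same slot after sorting. By (F2), $\chi_i(t)=\chi_i(X_i)$, so $i$ is good.

The supposition fails with probability at most $2\cdot2^{-M}\le\alpha/4$. Since $q\ge\alpha(n+1)/2$, Markov's inequality shows that, with probability at least $1/2$, fewer than $q$ indices fail to be good. This event does not depend on $(\kappa_0,\tau_0)$. The pair $(\kappa,\tau)$ takes at most $4M$ values, so some value occurs together with this event with probability at least $1/(8M)$. Choose that value as $(\kappa_0,\tau_0)$. ∎

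## B Proofs for the Reshuffled Algorithm

We prove Theorems 2 and 4 together, with $w\equiv1$ for Theorem 2. Condition on the folds, the tree and the learner's seed.

**Reduction to a finite population.** Let $\nu$ be the exchangeable reference law. For $z=(z_1,\dots,z_{n+1})$, put $\bar w=\frac1{n+1}\sum_aw(z_a)$ and $p_a=w(z_a)/\sum_bw(z_b)$. Averaging over permutations $\pi$ of $[n+1]$ gives, for bounded measurable $F$,

$$
\mathbb EF(Z)=\int_{\bar w>0}\sum_\pi\frac{p_{\pi(n+1)}}{n!}\,F(z_{\pi(1)},\dots,z_{\pi(n+1)})\ \bar w\,d\nu(z).
$$

Since $\bar w\,d\nu$ is a probability measure, it suffices to prove the bounds for fixed $z$. In that model $Z_i=z_{\pi(i)}$, and we call $\pi(i)$ the *label* of point $i$. The test label $T=\pi(n+1)$ has law $p$. Given $T$, the other labels are assigned to the clients uniformly at random.

**Notation.** For a node $v$:

- $B_v=\pi(J_v)$ is the set of training labels still held out at $v$;
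- $O_v$ is the ordered list of labels fed at a non-root node $v$, which is an ordering of $B_{\bar v}$;
- $H_v$ is the concatenation of these lists from the root to $v$, with $H_\varnothing$ empty;
- $\mathcal F_v$ is the σ-field generated by $(H_v,T)$.

Let $U(h)$ be the set of labels absent from a list $h$. Then $B_v=U(H_v)\setminus\{T\}$, and the state $\theta_v$ is a function of $H_v$ alone.

### B.1 Technical Lemmas

**Lemma 1 (Law of the histories).**

*(i) There is a constant $\gamma_v$ such that $\Pr(H_v=h,T=a)=\gamma_vp_a$ for every list $h$ of $n-|J_v|$ distinct labels and every $a\in U(h)$.*

*(ii) Let $v$ be a child of $y$. Let $\mathcal G_y$ be generated by $T$ and all lists $O_u$ for which $u$ is not a proper descendant of $y$. Then $O_v$ has the same conditional law given $\mathcal G_y$ as given $\mathcal F_y$.*

*Proof.* (i) Given $T=a$ and all the $\sigma_r$, the list $H_v$ is the image of a fixed list of distinct clients under a uniform bijection onto $[n+1]\setminus\{a\}$.

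(ii) The permutations $\sigma_r$ are independent, and the sets $J_u$ of one depth are disjoint. Hence, given $\pi$, the lists $O_u$ are independent uniform orderings of the sets $B_{\bar u}$.

If $u$ is not a proper descendant of $y$, neither is $\bar u$. So $J_{\bar u}$ either contains $J_y$ or is disjoint from it. In both cases, the set $B_{\bar u}$ is determined by the restriction of $\pi$ to $[n+1]\setminus J_y$.

Given this restriction, the lists generating $\mathcal G_y$ are therefore independent of $(\pi|_{J_y},O_v)$, and $\pi|_{J_y}$ is a uniform bijection onto $B_y$. Thus, given $\mathcal G_y$, the list $O_v$ is uniform among lists of $|J_{\bar v}|$ distinct elements of $B_y$. The claim follows because $B_y$ is $\mathcal F_y$-measurable and $\mathcal F_y\subseteq\mathcal G_y$. ∎

Part (ii) is the only place where reshuffling is used.

Let $f$ be the indicator of any event, and put $\rho=\mathbb Ef$. Define

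$$
g_v(h,a)=\mathbb E[f\mid H_v=h,\,T=a]\in[0,1],
$$

with value zero if $p_a=0$. For non-root $v$, let $\Delta_v=g_v-g_{v^-}$, where $g_{v^-}$ is evaluated on the corresponding prefix of $h$. When arguments are omitted, these functions are evaluated at $(H_v,T)$. Thus $g_v=\mathbb E[f\mid\mathcal F_v]$ and $\mathbb E[\Delta_v\mid\mathcal F_{v^-}]=0$.

**Lemma 2 (Total size of the increments).**

$$
\sum_{v\ne\varnothing}\mathbb E[\Delta_v^2\mid T]\le2\operatorname{Var}(f\mid T)=2(g_\varnothing-g_\varnothing^2).
$$

*Proof.* Let $u,v$ be distinct non-root nodes that are not siblings, with $|u|\le|v|$, and put $y=v^-$. The only proper descendants of $y$ of depth at most $|v|$ are $v$ and $\bar v$. So neither $u$ nor any ancestor of $u$ is a proper descendant of $y$, and $\Delta_u$ is $\mathcal G_y$-measurable. Lemma 1(ii) gives $\mathbb E[\Delta_v\mid\mathcal G_y]=\mathbb E[\Delta_v\mid\mathcal F_y]=0$. Hence $\mathbb E[\Delta_u\Delta_v\mid T]=0$.

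The martingale property along the path to $v$ also gives $\mathbb E[(f-g_\varnothing)\Delta_v\mid T]=\mathbb E[\Delta_v^2\mid T]$. Let $S$ be the sum of $\Delta_v$ over all left children. No two of these are siblings, so

$$
\sum_{v\text{ left}}\mathbb E[\Delta_v^2\mid T]=\mathbb E[S^2\mid T]=\mathbb E[(f-g_\varnothing)S\mid T].
$$

By Cauchy–Schwarz, this common value is at most $\operatorname{Var}(f\mid T)$. The same holds for right children. Adding the two bounds proves the lemma. ∎

For functions $\varphi,\psi$ of a history and an unseen label, define

$$
\begin{aligned}
\langle\varphi,\psi\rangle_v&=\mathbb E\Big[\varphi(H_v,T)\sum_{b\in B_v}p_b\,\psi(H_v,b)\Big]\\
&=\gamma_v\sum_h\ \sum_{\substack{a,b\in U(h)\\a\ne b}}p_ap_b\,\varphi(h,a)\,\psi(h,b).
\end{aligned}
$$

The second expression follows from Lemma 1(i), and shows that this bilinear form is symmetric. Adding and subtracting the terms with $a=b$ gives

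$$
\langle\varphi,\varphi\rangle_v=\gamma_v\sum_h\Big(\sum_{a\in U(h)}p_a\varphi(h,a)\Big)^2-\mathbb E\big[p_T\,\varphi(H_v,T)^2\big].\tag{1}
$$

Set $Q_v=\langle g_v,g_v\rangle_v$.

**Lemma 3 (One split).** *If $y$ has children $v$ and $\bar v$, then*

$$
Q_v+Q_{\bar v}\ge Q_y-\mathbb E\big[p_T(\Delta_v^2+\Delta_{\bar v}^2)\big].
$$

*Proof.* By symmetry of the form,

$$
Q_v=\langle g_y,g_y\rangle_v+2\langle\Delta_v,g_y\rangle_v+\langle\Delta_v,\Delta_v\rangle_v,
$$

and likewise for $\bar v$. The first terms of the two expansions sum to $Q_y$, because $B_y$ is the disjoint union of $B_v$ and $B_{\bar v}$.

For the cross terms, put $W_v=\sum_{b\in B_v}p_b\,g_y(H_y,b)$. This is $\mathcal F_v$-measurable, so

$$
\langle\Delta_v,g_y\rangle_v=\mathbb E[(g_v-g_y)W_v]=\mathbb E[(f-g_y)W_v].
$$

The sum $W_v+W_{\bar v}=\sum_{b\in B_y}p_b\,g_y(H_y,b)$ is $\mathcal F_y$-measurable, and $\mathbb E[f-g_y\mid\mathcal F_y]=0$. Hence the two cross terms cancel.

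Finally, (1) gives $\langle\Delta_v,\Delta_v\rangle_v\ge-\mathbb E[p_T\Delta_v^2]$, and likewise for $\bar v$. ∎

The next lemma adapts the pairwise comparison step of [3] to a single fold.

**Lemma 4 (One fold).** *For a leaf $v=c_k$, let $L_v=\sum_{b\in B_v}p_b\mathbf 1\{s_k(z_b)\ge s_k(z_T)\}$. Then $2\,\mathbb E[fL_v]\ge Q_v$.*

*Proof.* Write $s_h$ for the score of fold $k$ when $H_v=h$. The variable $L_v$ is $\mathcal F_v$-measurable, so

$$
\mathbb E[fL_v]=\gamma_v\sum_h\ \sum_{\substack{a,b\in U(h)\\a\ne b}}p_ap_b\,g_v(h,a)\,\mathbf 1\{s_h(z_b)\ge s_h(z_a)\}.
$$

Multiplying each term by $g_v(h,b)\in[0,1]$ cannot increase the sum. The coefficient of each indicator is then symmetric in $a,b$. The indicators for $(a,b)$ and $(b,a)$ sum to at least one, so the result is at least $Q_v/2$. ∎

### B.2 Proof of Theorems 2 and 4

At the root, $\gamma_\varnothing=1$, and (1) gives $Q_\varnothing=\rho^2-\mathbb E[p_Tg_\varnothing^2]$. Sum Lemma 3 over the internal nodes, and apply Lemma 2 multiplied by $p_T$. This gives

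$$
\begin{aligned}
\sum_{v\text{ leaf}}Q_v&\ge\rho^2-\mathbb E[p_Tg_\varnothing^2]-2\,\mathbb E[p_T(g_\varnothing-g_\varnothing^2)]\\
&=\rho^2+\mathbb E[p_Tg_\varnothing^2]-2\,\mathbb E[p_Tf].
\end{aligned}
$$

Since $\widehat P_w(Z_{n+1})=p_T+\sum_{v\text{ leaf}}L_v$, Lemma 4 yields

$$
2\,\mathbb E\big[f\,\widehat P_w(Z_{n+1})\big]\ \ge\ \rho^2+\mathbb E[p_Tg_\varnothing^2].\tag{2}
$$

In the terminology of [17], this shows that $\widehat P_w(Z_{n+1})$ is a p\*-value.

Now take $f=\mathbf 1\{\widehat P_w(Z_{n+1})\le\alpha\}$. The left side of (2) is at most $2\alpha\rho$, so $\rho\le2\alpha$. This proves Theorem 4.

When $w\equiv1$, we have $p_T=1/(n+1)$, and $\widehat P(Z_{n+1})\le q/(n+1)$ whenever $f=1$. Jensen's inequality gives $\mathbb Eg_\varnothing^2\ge\rho^2$. Thus (2) implies $2q\rho\ge(n+2)\rho^2$, which proves Theorem 2. ∎

### B.3 Proof of Proposition 1

Write $n=2m$ with $m$ odd. Let the data be a uniformly random arrangement of $2m+1$ fixed distinct points. Form the graph whose vertices are the $m$-subsets of these points, with an edge between disjoint subsets. It is $(m+1)$-regular.

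The two folds form a uniformly random edge, and the test point is the point left over. The edges at a vertex $S$ correspond one-to-one to the points outside $S$, through their leftover points.

Petersen's theorem [18] states that a regular graph of even degree decomposes into spanning 2-regular subgraphs. Take $q/2$ of them, indexed by $j=0,\dots,q/2-1$, and orient their cycles. At every vertex, give the outgoing edge of subgraph $j$ rank $j$ and its incoming edge rank $q-1-j$. Give the remaining edges at that vertex the ranks $q,\dots,m$.

When trained on $S$, the algorithm scores each unseen point by minus the rank of its edge at $S$. The sum of the indicators in (CC) is then the sum of the two ranks of the random edge. This equals $q-1$ on the chosen subgraphs, and is at least $2q$ elsewhere. So miscoverage occurs exactly on the chosen subgraphs, which contain a fraction $q/(m+1)=2q/(n+2)$ of the edges. ∎

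### B.4 Proof of Theorem 3

Fix an execution. Identify all initial states, and identify each copy with its original. The states then form a rooted tree whose edges are updates, each marked by a client. Keep only the paths to the $K$ required states.

For $k\ne l$, the path to state $k$ contains clients of $I_l$, so it is not an initial segment of the path to state $l$. The required states are therefore $K$ distinct leaves.

Let $d_k$ count the edges that branch off the path to leaf $k$. These edges begin $d_k$ edge-disjoint branches, each containing a leaf $l\ne k$. A client of $I_k$ is absent from the path to $k$ and present on the path to $l$. It must therefore mark an edge in every one of these branches. Hence there are at least $\sum_kn_kd_k$ updates.

Now walk down from the root, choosing uniformly among the $b_x$ children of each vertex $x$. Since $b\le2^{b-1}$ for integers $b\ge1$, the walk reaches leaf $k$ with probability

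$$
\prod_x\frac1{b_x}\ \ge\ 2^{-\sum_x(b_x-1)}=2^{-d_k},
$$

where $x$ ranges over the internal vertices of the path. So $\sum_k2^{-d_k}\le1$, which proves the lower bound.

In Algorithm 1, a client of fold $k$ performs one update in each of the first $|c_k|$ epochs and none afterwards. The total is $\sum_kn_k|c_k|$. A Huffman code minimizes this sum over all integer lengths with $\sum_k2^{-d_k}\le1$, and every internal node of its tree has two children [19]. It therefore attains $C^\star$. Taking every $d_k=\lceil\log_2K\rceil$ shows that $C^\star\le n\lceil\log_2K\rceil$.

Finally, let $K=n$ and $R=\lceil\log_2n\rceil$. Summing the integer inequality $2^{R-d_k}\ge1+R-d_k$ over $k$ gives $\sum_kd_k\ge n(R+1)-2^R$. Equality holds for the tree with $2^R-n$ leaves at depth $R-1$ and the remaining leaves at depth $R$. ∎
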